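# Sharp finite-N bounds for multiplicative spherical integrals and monotonicity in β of the Harish-Chandra integral

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the multiplicative spherical integral $\mathcal J^{(\beta)}_{a}(\beta z/2)$ with a positive spectrum $a$ and a non-increasing real index $z$. For every dimension $N$, every rank and every $\beta>0$, we prove that it lies between $e^{\beta H/2}/N!$ and $e^{\beta H/2}$, where $H=H_a(z)$ does not depend on $\beta$. We also find the optimal constants for each $\beta$ and $z$. In rank one, $H$ is given by the integrated logarithm of the $S$-transform of the empirical measure. For the Harish-Chandra-Itzykson-Zuber (HCIZ) integral with real arguments, we prove that $\mathcal I^{(\beta)}_x(\beta z/2)^{2/\beta}$ is non-decreasing in $\beta$, together with the optimal reverse inequality. Partial sums of Lyapunov exponents of isotropic matrix products with prescribed singular values are also shown to be non-decreasing in $\beta$.

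## 1. Introduction

### 1.1 Spherical integrals and the S-transform

Throughout, $N\ge2$ and $\theta=\beta/2$. For $\beta=1,2,4$, let $\mathbf G$ be a Haar orthogonal, unitary or symplectic matrix. Write $\underline a$ for the diagonal matrix with entries $a$, and $\mathbf M_{(k)}$ for the top left $k\times k$ corner of $\mathbf M$. The HCIZ integral and its multiplicative counterpart are

$$
\mathcal I^{(\beta)}_x(s)=\mathbb E\exp\sum_{k}s_k(\mathbf G\underline x\mathbf G^*)_{kk},\qquad
\mathcal J^{(\beta)}_a(s)=\mathbb E\prod_{k=1}^N\big(\det(\mathbf G\underline a\mathbf G^*)_{(k)}\big)^{s_k-s_{k+1}},
$$

where $x,s\in\mathbb R^N$, $a\in(0,\infty)^N$ and $s_{N+1}=0$. Both extend to all $\beta>0$, as recalled in Section 2.1.

For a compactly supported probability measure $\mu$ on $(0,\infty)$, set

$$
\mathcal T_\mu(\omega)=\int\frac{t\,\mu(dt)}{\omega-t},\qquad \tilde{\mathcal S}_\mu(\zeta)=\frac{\zeta}{1+\zeta}\,\mathcal T_\mu^{(-1)}(\zeta).
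$$

Suppose that the empirical measure $\mu_a$ tends to $\mu$ without outliers. Mergny and Potters [1] argued by a saddle-point method that, for small $\zeta>0$ and all $\beta$,

$$
\frac1{\theta N}\ln\mathcal J^{(\beta)}_a(\theta N\zeta,0,\dots,0)\longrightarrow\int_0^\zeta\ln\tilde{\mathcal S}_\mu(t)\,dt. \tag{1}
$$

This is the analogue of the $R$-transform theorem of Guionnet and Maïda [2]. They also asked how $\mathcal J$ behaves in higher rank.

### 1.2 Higher rank and the role of β

Husson [3] proved (1) and its finite-rank version for $\beta=1,2$. The HCIZ integral was treated in sublinear rank in [4], and in full rank in [5, 6, 7]. Guionnet and Huang [8] obtained full-rank limits of Jack polynomials whose variables follow a smooth profile. In each of these limits $\beta$ enters only through a rescaling, although the proofs differ from one regime to the next. For fixed $N$, estimates up to unspecified constants are given in [9, 10].

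We show that this rescaling reflects inequalities that hold exactly at finite $N$. Let $z$ be non-increasing, and let $n(z)\le N!$ be the number of its distinct rearrangements. Theorem 1 gives, for all positive $a$ and all $\beta>0$,

$$
\frac{1}{n(z)}\,e^{\theta H_a(z)}\le\mathcal J^{(\beta)}_a(\theta z)\le e^{\theta H_a(z)},
$$

and identifies the best lower constant for each $\beta$ and $z$. The function $H_a(z)$ is defined in (5) and does not depend on $\beta$.

Theorem 2 compares HCIZ integrals at any two values of $\beta$. For the orthogonal and unitary groups it gives, for all real $x$ and $z$,

$$
\mathcal I^{(1)}_x(z/2)^2\le \mathcal I^{(2)}_x(z)\le\pi^{\frac{N-1}2}\,\Gamma\!\Big(\frac{N+1}2\Big)\,\mathcal I^{(1)}_x(z/2)^2, \tag{2}
$$

and both constants are optimal.

The closest earlier inequalities that we know concern rank one. The additive rank-one analogue of our upper bound is contained in a bound for Dirichlet processes [11]. For $N=2$, (2) is a known inequality for the Bessel function $I_0$ [12].

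Section 2 defines $H$ and proves some elementary properties of $\mathcal J$. Section 3 proves Theorem 1. Section 4 treats the HCIZ integral and Lyapunov exponents. Section 5 draws consequences for symmetric polynomials and for large $N$.

## 2. The spherical integral for arbitrary β and its zero-temperature limit

### 2.1 Corners of a rotated matrix

Let $w$ be a probability vector. Let $m(a,w)\in\mathbb R^{N-1}$ be the non-increasing list of eigenvalues of the compression of $\underline a$ to the hyperplane orthogonal to $(\sqrt{w_1},\dots,\sqrt{w_N})$. These numbers interlace $a$, and they are the roots of

$$
\sum_i w_i\prod_{j\ne i}(t-a_j). \tag{3}
$$

Take independent Dirichlet$(\theta,\dots,\theta)$ vectors $w^{(k)}\in\mathbb R^k$, for $2\le k\le N$. Define

$$
a^{(N)}=a,\qquad a^{(k-1)}=m(a^{(k)},w^{(k)}),\qquad \pi_k=\prod_{i}a_i^{(k)}.
$$

This is the β-corners process [13]. For $\beta=1,2,4$ it gives the joint law of the spectra of the corners of $\mathbf G\underline a\mathbf G^*$. For every $\beta>0$ one sets

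$$
\mathcal J^{(\beta)}_a(s)=\mathbb E\prod_k\pi_k^{s_k-s_{k+1}},\qquad
\mathcal I^{(\beta)}_x(s)=\mathbb E\exp\sum_k(s_k-s_{k+1})\sum_i x_i^{(k)}.
$$

The function $\mathcal J$ is symmetric in $a$. With $s'=(s_i-s_N)_{i<N}$, it satisfies

$$
\mathcal J^{(\beta)}_a(s)=(a_1\cdots a_N)^{s_N}\,\mathbb E\,\mathcal J^{(\beta)}_{m(a,w)}(s'). \tag{4}
$$

For a partition $\lambda$ one has $\mathcal J_a^{(\beta)}(\lambda)=P_\lambda(a;\theta)/P_\lambda(1^N;\theta)$, where $P_\lambda(\cdot;\theta)$ is the monic Jack polynomial with parameter $1/\theta$ [14].

### 2.2 The function H

Regard the $\pi_k$ as functions of the probability vectors $w^{(2)},\dots,w^{(N)}$, and put

$$
H_a(z)=\max_{w^{(2)},\dots,w^{(N)}}\Big\{\sum_{k=1}^N(z_k-z_{k+1})\ln\pi_k+\sum_{k=2}^N\sum_{i=1}^k\ln\big(k\,w_i^{(k)}\big)\Big\}. \tag{5}
$$

This is a finite convex function of $z$, with $H_a(0)=0$. Each $\ln\pi_k$ is continuous and bounded. The Dirichlet density is $\Gamma(k\theta)\Gamma(\theta)^{-k}\prod_i w_i^{\theta-1}$, and its constant is $k^{k\theta}e^{o(\theta)}$. Laplace's method therefore gives

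$$
H_a(z)=\lim_{\theta\to\infty}\theta^{-1}\ln\mathcal J^{(\beta)}_a(\theta z). \tag{6}
$$

The limit $\beta\to\infty$ of the untilted corners process was studied in [13]. For the additively tilted process, see [15].

**Remark (rank one).** The one-row Jack polynomials have generating function $\prod_i(1-ta_i)^{-\theta}$, up to normalization. Hence $\pi_1$ has the same moments, and so the same law, as $\sum_i w_ia_i$ with $w$ Dirichlet. By (6), for $\zeta>0$,

$$
H_a(N\zeta,0,\dots,0)=\max_w\Big\{N\zeta\ln\sum_iw_ia_i+\sum_i\ln (Nw_i)\Big\}.
$$

Let $M=\sum_i w_ia_i$ at the unique maximizer. The Lagrange condition is $1/w_i=N(1+\zeta-\zeta a_i/M)$. The constraint $\sum_i w_i=1$ becomes $\mathcal T_{\mu_a}(M(1+\zeta)/\zeta)=\zeta$, with $M(1+\zeta)/\zeta>\max_i a_i$. Thus $M=\tilde{\mathcal S}_{\mu_a}(\zeta)$. The derivative of the maximum with respect to $\zeta$ is $N\ln M$, so

$$
H_a(N\zeta,0,\dots,0)=N\int_0^\zeta\ln\tilde{\mathcal S}_{\mu_a}(t)\,dt. \tag{7}
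$$

### 2.3 Convexity and widely separated spectra

For non-increasing $z$, put $y_j=z_j+N-j$ and $y_{ij}=y_i-y_j$. Harish-Chandra's $c$-function is

$$
c_\theta(z)=\prod_{i<j}\frac{\Gamma(\theta y_{ij})\,\Gamma(\theta(j-i+1))}{\Gamma(\theta(y_{ij}+1))\,\Gamma(\theta(j-i))}. \tag{8}
$$

We write $\delta_j=(N+1-2j)/2$. The *gaps* of a non-increasing vector $x$ are the numbers $x_i-x_{i+1}$.

**Lemma 1.** *Let $z$ be non-increasing, and let $u_\theta(x)=\theta^{-1}\ln\big(\mathcal J^{(\beta)}_{e^x}(\theta z)/c_\theta(z)\big)$.*

1. *The function $u_\theta$ is symmetric and convex on $\mathbb R^N$.*
2. *The difference $u_\theta(x)-z\cdot x$ tends to $0$ when all gaps of $x$ tend to $+\infty$.*
3. *For non-increasing $x$, one has $0\le u_\theta(x)-z\cdot x\le-\theta^{-1}\ln c_\theta(z)$.*

*Proof.* (1) We use induction on $N$, the case of one variable being trivial. Let $z'=(z_i-z_N)_{i<N}$. The function $\Phi(\xi)=\ln\mathcal J^{(\beta)}_{e^\xi}(\theta z')$ on $\mathbb R^{N-1}$ is symmetric and convex by induction. It is also non-decreasing in each coordinate. Indeed, all the exponents of the $\pi_k$ are non-negative, and $m(\cdot,w)$ is monotone by the min-max principle. Hence $\Phi$ is non-decreasing for weak majorization [16, Chapter 3].

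Fix $w$ and let $\ell(x)=\ln m(e^x,w)$. Then

$$
\ell_1(x)+\dots+\ell_k(x)=\max_V\ln\det(V^{T}\underline{e^x}\,V),
$$

where $V$ runs over the $N\times k$ isometries with range in the hyperplane. By the Cauchy–Binet formula, each determinant is a non-negative combination of exponentials of linear forms in $x$. These partial sums are therefore convex in $x$. It follows that $\ell(\frac{x+x'}2)$ is weakly majorized by $\frac12(\ell(x)+\ell(x'))$, so $\Phi\circ\ell$ is convex. Now apply (4) and Hölder's inequality.

(2) For non-increasing $a$, interlacing gives $\pi_k\le a_1\cdots a_k$, with equality for $k=N$. Thus

$$
\mathcal J^{(\beta)}_a(\theta z)\le\prod_i a_i^{\theta z_i}. \tag{9}
$$

Let $b=m(a,w)$, where $w$ has positive entries. Comparing coefficients in (3) gives

$$
e_k(b)=\sum_{|S|=k}\Big(\prod_{i\in S}a_i\Big)\sum_{i\notin S}w_i.
$$

Let all the ratios $a_{i+1}/a_i$ tend to $0$. Since $b_i\le a_i$, the terms on either side that are not indexed by $\{1,\dots,k\}$ are $o(a_1\cdots a_k)$. Hence

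$$
\frac{b_i}{a_i}\longrightarrow B_i=\frac{w_{i+1}+\dots+w_N}{w_i+\dots+w_N}.
$$

In particular the gaps of $\ln b$ diverge. The $B_i$ are independent, with laws Beta$((N-i)\theta,\theta)$. By (4), (9), induction and dominated convergence,

$$
\mathcal J^{(\beta)}_a(\theta z)\prod_i a_i^{-\theta z_i}\longrightarrow c_\theta(z')\prod_{i<N}\mathbb E\,B_i^{\theta(z_i-z_N)}=c_\theta(z).
$$

(3) The upper bound is (9). The function $t\mapsto u_\theta(x+t\delta)-z\cdot(x+t\delta)$ is convex and tends to $0$ at $+\infty$. It is therefore non-negative. ∎

## 3. Heckman–Opdam equations and two-sided bounds

### 3.1 The differential equations

We use the following published facts. Let $s_{jl}$ exchange the variables $a_j$ and $a_l$. By Opdam [17], there is a unique real analytic function $G$ on $(0,\infty)^N$ such that $G(1,\dots,1)=1$ and, for each $j$,

$$
a_j\partial_{a_j}G+\theta\sum_{l<j}\frac{a_j}{a_j-a_l}(G-s_{jl}G)+\theta\sum_{l>j}\frac{a_l}{a_j-a_l}(G-s_{jl}G)=\theta z_jG. \tag{10}
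$$

The average of $G$ over permutations of the variables is the Heckman–Opdam function $F$ with spectral parameter $\theta(z+\delta)$. In the variables $x=\ln a$ it satisfies

$$
\Delta F+\theta\sum_{i<j}\coth\frac{x_i-x_j}2\,(\partial_i-\partial_j)F=\theta^2\big(\|z+\delta\|^2-\|\delta\|^2\big)F. \tag{11}
$$

The integral representation of $F$ states that $F=\mathcal J^{(\beta)}_a(\theta z)$; see [18] and [1, Section 3].

### 3.2 The upper bound

We rewrite (10) as a linear system on the symmetric group, as in the Matsuo–Cherednik correspondence with the Knizhnik–Zamolodchikov equations [17, 19]. In this system $\theta$ appears only as an overall factor.

Add the equations (10), first as they stand and then after dividing the $j$-th one by $a_j$. With $|z|=\sum_j z_j$, this gives

$$
\sum_ja_j\partial_{a_j}G=\theta|z|G,\qquad
\sum_j\partial_{a_j}G=\theta\sum_j\frac1{a_j}\Big(y_jG-\sum_{l>j}s_{jl}G\Big). \tag{12}
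$$

Let $a_i(t)=1+t(a_i-1)$ for $0\le t\le1$. Define a vector indexed by $\sigma\in S_N$ by

$$
\Psi_t(\sigma)=G\big(a_{\sigma(1)}(t),\dots,a_{\sigma(N)}(t)\big).
$$

On such vectors, let $(\tau_{jl}f)(\sigma)=f(\sigma\circ(jl))$, and let $R_j$ be multiplication by $1/a_{\sigma(j)}(t)$. Then $\tau_{jl}R_j=R_l\tau_{jl}$. Since $t\dot a_i(t)=a_i(t)-1$, equation (12) becomes

$$
t\dot\Psi_t=\theta K_t\Psi_t,\qquad K_t=|z|-\sum_jy_jR_j+\sum_{j<l}R_j\tau_{jl},\qquad\Psi_0=\mathbf 1. \tag{13}
$$

With $\langle f,g\rangle=\frac1{N!}\sum_\sigma f(\sigma)g(\sigma)$, we have $\mathcal J^{(\beta)}_a(\theta z)=\langle\mathbf 1,\Psi_1\rangle$.

The matrix $K_t$ is irreducible, has non-negative off-diagonal entries, and does not depend on $\theta$. In particular $\Psi_t$ stays positive. Let $\Lambda(t)$ be the Perron–Frobenius eigenvalue of $K_t$, and let $\chi_t$ be its positive left eigenvector, normalized by $\langle\chi_t,\mathbf 1\rangle=1$. Both are smooth on $[0,1]$. Moreover $\Lambda(0)=0$, because $K_0=\sum_{j<l}(\tau_{jl}-1)$. We have

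$$
\frac d{dt}\ln\langle\chi_t,\Psi_t\rangle=\theta\frac{\Lambda(t)}t+\frac{\langle\dot\chi_t,\Psi_t\rangle}{\langle\chi_t,\Psi_t\rangle}.
$$

The last term is bounded by $\max_{t,\sigma}|\dot\chi_t(\sigma)|/\chi_t(\sigma)$, which does not depend on $\theta$. Hence $\ln\mathcal J^{(\beta)}_a(\theta z)=\theta\int_0^1\Lambda(t)\,dt/t+O(1)$ as $\theta\to\infty$. By (6),

$$
H_a(z)=\int_0^1\Lambda(t)\,\frac{dt}t. \tag{14}
$$

To turn this into an inequality, we need a scalar product that makes all the $K_t$ symmetric at once. We build it from Yang's $R$-matrices. Forms of this kind are used in the Bethe ansatz to prove that spectra are real [20].

**Lemma 2.** *If $z$ is strictly decreasing, there is a symmetric positive definite matrix $Q$, depending only on $z$, such that $Q\mathbf 1=\mathbf 1$ and $QK_t=K_t^TQ$ for all $t$.*

*Proof.* For a total order $\prec$ on $\{1,\dots,N\}$, set

$$
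K_\prec=|z|-\sum_jy_jR_j+\sum_{j\prec l}R_j\tau_{jl}.
$$

The natural order gives $K_t$, and the reversed order gives $K_t^T$.

Suppose that $j\prec l$ are adjacent, and let $\prec'$ be the order obtained by exchanging them. Write $\tau=\tau_{jl}$. We claim that

$$
(y_{jl}-\tau)K_\prec=K_{\prec'}(y_{jl}-\tau). \tag{15}
$$

Put $A=y_jR_j+y_lR_l-R_j\tau$ and $A'=y_jR_j+y_lR_l-R_l\tau$. By adjacency, the matrix $K_\prec+A=K_{\prec'}+A'$ commutes with $\tau$. Also

$$
A-A'=(R_l-R_j)\tau,\qquad A'\tau-\tau A=y_{jl}(R_j-R_l)\tau.
$$

Thus $(y_{jl}-\tau)A=A'(y_{jl}-\tau)$, which proves (15).

Pass from the natural order to the reversed order by $\binom N2$ adjacent exchanges. Each pair $j<l$ is exchanged once, and $y_{jl}>1$. Let $Q$ be the product of the factors

$$
Y_{jl}=\frac{y_{jl}-\tau_{jl}}{y_{jl}-1},
$$

with later factors placed on the left. Then $Q\mathbf 1=\mathbf 1$, and (15) gives $QK_t=K_t^TQ$.

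Any two such sequences of exchanges are related by commutation moves and braid moves. Factors with disjoint indices commute, and the Yang–Baxter equation

$$
Y_{jk}Y_{jl}Y_{kl}=Y_{kl}Y_{jl}Y_{jk}\qquad(j<k<l)
$$

holds because $y_{jl}=y_{jk}+y_{kl}$. So $Q$ does not depend on the sequence. The same pairs read backwards form another admissible sequence, as one sees by reversing every intermediate order. Each factor is symmetric, so $Q^T=Q$.

Finally, replace $y$ by $cy$ with $c\ge1$. The resulting product is symmetric and invertible for every $c$, and it tends to the identity as $c\to\infty$. By continuity its eigenvalues are positive at $c=1$. ∎

Write $\langle f,g\rangle_Q=\langle f,Qg\rangle$. For this scalar product, $K_t$ is self-adjoint with largest eigenvalue $\Lambda(t)$, and $\|\mathbf 1\|_Q=1$. By (13),

$$
t\frac d{dt}\|\Psi_t\|_Q^2\le2\theta\Lambda(t)\|\Psi_t\|_Q^2.
$$

Integrating, and using (14) and the Cauchy–Schwarz inequality, we obtain

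$$
\mathcal J^{(\beta)}_a(\theta z)=\langle\mathbf 1,\Psi_1\rangle_Q\le\|\Psi_1\|_Q\le e^{\theta H_a(z)}. \tag{16}
$$

By continuity, the bound $\mathcal J^{(\beta)}_a(\theta z)\le e^{\theta H_a(z)}$ holds for every non-increasing $z$.

### 3.3 The lower bound

**Lemma 3.** *If $z$ is non-increasing and $0<\theta_1<\theta_2$, then $u_{\theta_2}\le u_{\theta_1}$ on $\mathbb R^N$.*

*Proof.* On the chamber $x_1>\dots>x_N$, consider the concave function

$$
W(x)=2\sum_{i<j}\ln\Big(2\sinh\frac{x_i-x_j}2\Big)=2\,\delta\cdot x+2\sum_{i<j}\ln\big(1-e^{-(x_i-x_j)}\big).
$$

Equation (11) reads

$$
\theta^{-1}\Delta u_\theta+\|\nabla u_\theta\|^2+\nabla W\cdot\nabla u_\theta=\|z+\delta\|^2-\|\delta\|^2.
$$

Let $v=u_{\theta_2}-u_{\theta_1}$ and $q=\nabla u_{\theta_1}+\nabla u_{\theta_2}$. Subtracting the two equations and using convexity gives

$$
\theta_2^{-1}\Delta v+(q+\nabla W)\cdot\nabla v=(\theta_1^{-1}-\theta_2^{-1})\Delta u_{\theta_1}\ge0. \tag{17}
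$$

The function $v$ is smooth, symmetric, and invariant under translation by $(1,\dots,1)$. By Lemma 1 it is bounded, and it tends to $0$ when all gaps diverge. Each $u_\theta$ is convex and stays within a bounded distance of a Lipschitz function, so $q$ is bounded. Symmetry and convexity also give $q_1\ge\dots\ge q_N$ on the chamber.

We apply the maximum principle with doubled variables, a device from the theory of viscosity solutions. Suppose that $v(x^0)=2\alpha>0$ for some $x^0$. Choose $L$ so large that $v<\alpha$ whenever all gaps are at least $L/2$, and so large that

$$
L/2+N(N-1)\ln(1-e^{-L})>N/\theta_2. \tag{18}
$$

Let $\mathcal C_L$ be the set of decreasing vectors with sum zero and all gaps at least $L$. For $\eta>0$, maximize

$$
v(x)-\frac\eta2\|x-\xi\|^2-\eta^2\,\delta\cdot\xi\qquad\text{over }(x,\xi)\in\mathbb R^N\times\mathcal C_L.
$$

The maximum is attained, since $\delta\cdot\xi=\frac12\sum_{i<j}(\xi_i-\xi_j)$ is non-negative and coercive on $\mathcal C_L$. For small $\eta$ the maximum exceeds $\alpha$. Hence $v(x)>\alpha$ at a maximizer $(x,\xi)$.

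Put $d=\xi-x$ and $D_k=d_1+\dots+d_k$, with $D_0=0$. Optimality in $x$ gives

$$
\nabla v(x)=-\eta d,\qquad \Delta v(x)\le N\eta.
$$

Translation invariance then gives $D_N=0$. The vector $x$ is non-increasing, since otherwise sorting it would decrease $\|x-\xi\|$. If $x_i=x_j$ with $i\ne j$, symmetry of $v$ would give $d_i=d_j$, and hence $\xi_i=\xi_j$, which is impossible. So $x$ lies in the open chamber, and (17) yields

$$
q(x)\cdot d+\nabla W(x)\cdot d\le N/\theta_2. \tag{19}
$$

We now bound the left side from below. One may increase the $k$-th gap of $\xi$, keeping its sum and its other gaps fixed. Optimality in this direction gives $D_k\ge-\eta k(N-k)/2$. Therefore

$$
q\cdot d=\sum_{k<N}(q_k-q_{k+1})D_k\ge-O(\eta).
$$

Since $v(x)>\alpha$, some gap $x_k-x_{k+1}$ is less than $L/2$. For this $k$,

$$
2D_k-D_{k-1}-D_{k+1}=d_k-d_{k+1}>L/2.
$$

It follows that $2\,\delta\cdot d=2\sum_jD_j\ge L/2-O(\eta)$. By concavity of $W$,

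$$
\nabla W(x)\cdot d\ge W(\xi)-W(x)\ge2\,\delta\cdot d+N(N-1)\ln(1-e^{-L}).
$$

As $\eta\to0$, these bounds and (19) contradict (18). ∎

Let $g(t)=\Gamma(t)\,e^tt^{-t}$, and let $\kappa_\theta(z)$ be the product (8) with $\Gamma$ replaced by $g$:

$$
\kappa_\theta(z)=\prod_{i<j}\frac{g(\theta y_{ij})\,g(\theta(j-i+1))}{g(\theta(y_{ij}+1))\,g(\theta(j-i))}. \tag{20}
$$

In each factor, the arguments in the numerator have the same sum as those in the denominator. Hence $c_\theta(z)=\kappa_\theta(z)e^{\theta\gamma(z)}$ for a number $\gamma(z)$ that does not depend on $\theta$. Stirling's formula gives $\theta^{-1}\ln\kappa_\theta(z)\to0$ as $\theta\to\infty$.

Let $\theta_2\to\infty$ in Lemma 3. By (6) we get $u_\theta(x)\ge H_{e^x}(z)-\gamma(z)$, that is,

$$
\mathcal J^{(\beta)}_a(\theta z)\ge\kappa_\theta(z)\,e^{\theta H_a(z)}.
$$

This constant cannot be improved. Letting $\theta\to\infty$ in Lemma 1(3) gives $H_{e^x}(z)\ge\gamma(z)+z\cdot x$ for non-increasing $x$. Thus

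$$
\mathcal J^{(\beta)}_{e^x}(\theta z)\,e^{-\theta H_{e^x}(z)}\le\kappa_\theta(z)\,e^{\theta(u_\theta(x)-z\cdot x)},
$$

and the right side tends to $\kappa_\theta(z)$ when the gaps diverge.

It remains to estimate $\kappa_\theta(z)$. The classical bounds $\ln t-1/t<\Gamma'(t)/\Gamma(t)<\ln t$ show that $g$ decreases and that $tg(t)$ increases. The factors of (20) with $z_i=z_j$ equal $1$. Every other factor is at least $(j-i)/(j-i+1)$. The product of these fractions over all pairs in a block of $r$ consecutive indices is $1/r!$. If the values of $z$ have multiplicities $r_1,r_2,\dots$, we conclude that

$$
\kappa_\theta(z)\ge\frac{r_1!\,r_2!\cdots}{N!}=\frac1{n(z)}.
$$

Together with (16), this proves the main result.

**Theorem 1.** *For every $N$, every $\beta>0$, every $a\in(0,\infty)^N$ and every non-increasing $z\in\mathbb R^N$,*

$$
\boxed{\ \frac1{n(z)}\le\kappa_{\beta/2}(z)\le\mathcal J^{(\beta)}_a\Big(\frac\beta2z\Big)\,e^{-\frac\beta2H_a(z)}\le1\ } \tag{21}
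$$

*For each $\beta$ and $z$, the value $1$ is attained at $a=(1,\dots,1)$. The value $\kappa_{\beta/2}(z)$ is approached when all the ratios $a_i/a_{i+1}$ diverge. Moreover, $\big(\mathcal J^{(\beta)}_a(\theta z)/c_\theta(z)\big)^{1/\theta}$ is non-increasing in $\beta$.*

**Remark.** The ordering of $z$ cannot be dropped. Take $z=(-1,0)$ and $a=(1,\varepsilon)$. Then (5) gives $H_a(z)\le\ln4$. On the other hand, $\mathcal J_a^{(\beta)}(\theta z)=\mathbb E(w_2+\varepsilon w_1)^{-\theta}$ diverges as $\varepsilon\to0$.

## 4. Monotonicity in β

In this section $0<\beta_1<\beta_2$ and $\theta_i=\beta_i/2$.

### 4.1 The HCIZ integral

The Dunkl kernel [21] is the analytic function $E$ on $\mathbb R^N$ with $E(0)=1$ and

$$
\partial_jE+\theta\sum_{l\ne j}\frac{E-s_{jl}E}{x_j-x_l}=\theta z_jE.
$$

Its average over permutations of $x$ is $\mathcal I^{(\beta)}_x(\theta z)$, which is symmetric in both $x$ and $z$ [14, 22]. Multiply the $j$-th equation by $x_j$ and sum over $j$. The vector $\Psi_t(\sigma)=E(tx_{\sigma(1)},\dots,tx_{\sigma(N)})$ then solves

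$$
t\dot\Psi_t=\theta K_t\Psi_t,\qquad K_t=tV+\sum_{j<l}(\tau_{jl}-1),\qquad\Psi_0=\mathbf 1,
$$

where $V$ is multiplication by $\sum_jz_jx_{\sigma(j)}$. This matrix $K_t$ is symmetric and has non-negative off-diagonal entries.

Let $\psi$ and $\phi$ be the solutions for $\theta_1$ and $\theta_2$. Both are positive. Set

$$
h=\psi/\phi,\qquad p=\frac{2\theta_2}{\theta_2-\theta_1}>2,
$$

so that $p\theta_1=(p-2)\theta_2$. Write $\langle f\rangle$ for the average of $f$ over $S_N$. Then

$$
\begin{aligned}
t\frac d{dt}\langle\psi^p\phi^{2-p}\rangle
&=p\theta_1\big\langle h^{p-1}\phi\,K_t\psi-h^p\phi\,K_t\phi\big\rangle\\
&=-\frac{p\theta_1}{2\,N!}\sum_{\sigma,\sigma'}K_t(\sigma,\sigma')\,\phi_\sigma\phi_{\sigma'}\,(h_\sigma^{p-1}-h_{\sigma'}^{p-1})(h_\sigma-h_{\sigma'})\le0.
\end{aligned}
$$

Thus $\langle\psi^p\phi^{2-p}\rangle\le1$ at $t=1$. Hölder's inequality, with exponents $p$, $p/(p-2)$ and $p$, gives

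$$
\langle\psi\rangle\le\langle\psi^p\phi^{2-p}\rangle^{1/p}\,\langle\phi\rangle^{(p-2)/p}\le\langle\phi\rangle^{\theta_1/\theta_2}. \tag{22}
$$

For the reverse inequality, define

$$
C_N(\theta)=\prod_{j=1}^N\theta^{1-j}\Big(\frac{\Gamma(j\theta)}{\Gamma(\theta)}\Big)^{1/\theta}.
$$

By symmetry and continuity we may assume that $z$ is strictly decreasing. The corners of $1+\varepsilon x$ are $1+\varepsilon x^{(k)}$. Hence, as $\varepsilon\to0^+$,

$$
\mathcal J^{(\beta)}_{1+\varepsilon x}(\theta z/\varepsilon)\to\mathcal I^{(\beta)}_x(\theta z),\qquad
c_\theta(z/\varepsilon)^{1/\theta}\sim C_N(\theta)\prod_{i<j}\frac\varepsilon{z_i-z_j}.
$$

The last assertion of Theorem 1 now shows that $\mathcal I^{(\beta)}_x(\theta z)^{1/\theta}/C_N(\theta)$ is non-increasing in $\theta$.

To check optimality, take $x$ strictly decreasing as well, and let $\mathrm{Vand}(x)=\prod_{i<j}(x_i-x_j)$. Given $x^{(k+1)}$, the vector $x^{(k)}$ has the Dixon–Anderson density [13]

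$$
\frac{\Gamma((k+1)\theta)}{\Gamma(\theta)^{k+1}}\,\frac{\mathrm{Vand}(x^{(k)})}{\mathrm{Vand}(x^{(k+1)})^{2\theta-1}}\prod_{i,j}\big|x_i^{(k)}-x_j^{(k+1)}\big|^{\theta-1}.
$$

Use the coordinates $b_{ij}=x_i^{(j)}-x_i^{(j-1)}\ge0$, for $i<j$. The exponent in the definition of $\mathcal I_x^{(\beta)}(t\theta z)$ equals

$$
t\theta\Big(x\cdot z-\sum_{i<j}(z_i-z_j)b_{ij}\Big).
$$

As $b\to0$, the joint density is equivalent to

$$
\mathrm{Vand}(x)^{-\theta}\prod_j\frac{\Gamma(j\theta)}{\Gamma(\theta)}\prod_{i<j}\frac{b_{ij}^{\theta-1}}{\Gamma(\theta)}.
$$

Laplace's method gives, as $t\to\infty$,

$$
\mathcal I_x^{(\beta)}(t\theta z)^{1/\theta}\sim C_N(\theta)\,\frac{e^{t\,x\cdot z}}{\mathrm{Vand}(x)\,\mathrm{Vand}(tz)}.
$$

Combining these facts with (22), we obtain the second result.

**Theorem 2.** *For all $x,z\in\mathbb R^N$ and all $0<\beta_1<\beta_2$,*

$$
\boxed{\ 1\le\frac{\mathcal I^{(\beta_2)}_x(\beta_2z/2)^{2/\beta_2}}{\mathcal I^{(\beta_1)}_x(\beta_1z/2)^{2/\beta_1}}\le\frac{C_N(\beta_2/2)}{C_N(\beta_1/2)}\ } \tag{23}
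$$

*Both constants are optimal.*

The duplication formula gives

$$
\frac{C_N(1)}{C_N(1/2)}=\prod_{j=1}^N\sqrt\pi\,\frac{\Gamma((j+1)/2)}{\Gamma(j/2)}=\pi^{\frac{N-1}2}\,\Gamma\Big(\frac{N+1}2\Big),
$$

which proves (2).

### 4.2 Lyapunov exponents

Let $L_k(\beta)=\mathbb E\ln\pi_k$. For $\beta=1,2,4$, the number $L_k(\beta)/2$ is the sum of the $k$ largest Lyapunov exponents of a product of independent copies of $\underline a^{1/2}\mathbf G$; see [23] for the real case.

Return to the multiplicative system (13), with $z$ strictly decreasing. Let $\hat\Psi^i_t$ be its solution for $\theta_i$, multiplied by $\exp(-\theta_i\int_0^t\Lambda(s)\,ds/s)$. Lemma 2 gives

$$
\frac{1-\langle\hat\Psi_1^i,\hat\Psi_1^j\rangle_Q}{\theta_i+\theta_j}=\int_0^1\big\langle\hat\Psi_t^i,(\Lambda(t)-K_t)\hat\Psi_t^j\big\rangle_Q\,\frac{dt}t.
$$

As a $2\times2$ matrix in $(i,j)$, the right side is positive semidefinite. Put

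$$
f_i=\langle\mathbf 1,\hat\Psi_1^i\rangle_Q=\mathcal J_a^{(\beta_i)}(\theta_iz)\,e^{-\theta_iH_a(z)}\in(0,1].
$$

The matrix $\langle\hat\Psi_1^i,\hat\Psi_1^j\rangle_Q-f_if_j$ is the Gram matrix of the components orthogonal to $\mathbf 1$. By the Schur product theorem, it remains positive semidefinite after its entries are divided by $\theta_i+\theta_j$. Adding the two matrices shows that the Pick matrix $(1-f_if_j)/(\theta_i+\theta_j)$ is positive semidefinite.

Let $r_i=(1-f_i)/(1+f_i)\ge0$. A diagonal rescaling shows that the matrix $(r_i+r_j)/(\theta_i+\theta_j)$ is positive semidefinite too. The condition on its determinant is

$$
(\theta_2r_1-\theta_1r_2)(\theta_2r_2-\theta_1r_1)\ge0.
$$

The sum of the two factors is $(\theta_2-\theta_1)(r_1+r_2)\ge0$, so both are non-negative. Thus $r_2/\theta_2\le r_1/\theta_1$. By continuity this holds for every non-increasing $z$.

Now take $z=\eta(1^k,0^{N-k})$ and let $\eta\to0^+$. By convexity, $H_a(z)/\eta$ has a finite limit $H'$. Then

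$$
\frac{r_i}{\theta_i}=\frac\eta2\big(H'-L_k(\beta_i)\big)+o(\eta),
$$

and we obtain the following.

**Theorem 3.** *For every $a\in(0,\infty)^N$ and every $1\le k\le N$,*

$$
\boxed{\ L_k(\beta_1)\le L_k(\beta_2)\quad\text{whenever }0<\beta_1<\beta_2\ }
$$

For prescribed singular values, the partial sums of Lyapunov exponents are therefore ordered as real $\le$ complex $\le$ quaternionic.

## 5. Symmetric polynomials and large-N behavior

**Jack polynomials.** The leading monomial of $P_\lambda$ has coefficient $1$. Lemma 1(2) therefore gives $P_\lambda(a;\theta)=\mathcal J_a^{(\beta)}(\lambda)/c_\theta(\lambda/\theta)$. By the last assertion of Theorem 1, for positive $a$ and every integer $r\ge1$,

$$
P_{r\lambda}(a;r\theta)\le P_\lambda(a;\theta)^r.
$$

**Rank one.** Here $n(z)=N$. By (7) and (21), for every positive $a$, every $\beta>0$ and every $\zeta>0$,

$$
-\frac{\ln N}{\theta N}\le\frac1{\theta N}\ln\mathcal J^{(\beta)}_a(\theta N\zeta,0,\dots,0)-\int_0^\zeta\ln\tilde{\mathcal S}_{\mu_a}(t)\,dt\le0.
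$$

This finite-$N$ form of (1) allows outliers and arbitrarily large $\zeta$.

**Arbitrary rank.** Apply (21) at $\beta$ and at $2$. For positive $a$ and non-increasing $z$, this gives

$$
\boxed{\ -\frac2\beta\ln n(z)\le\frac2\beta\ln\mathcal J^{(\beta)}_a\Big(\frac\beta2z\Big)-\ln\mathcal J^{(2)}_a(z)\le\ln n(z)\ } \tag{24}
$$

The comparison term is given by the Gelfand–Naimark formula, extended by continuity to repeated entries:

$$
\mathcal J^{(2)}_a(z)=\Big(\prod_{j<N}j!\Big)\frac{\det[a_i^{y_j}]}{\mathrm{Vand}(a)\,\mathrm{Vand}(y)}=\frac{\mathcal I^{(2)}_{\ln a}(y)}{\mathcal I^{(2)}_{\ln a}(N-1,\dots,0)}.
$$

If $z$ has $k\ge1$ non-zero entries, then $\ln n(z)\le k\ln N$. So, for non-increasing indices, any limit at the scale $kN$ that holds for one value of $\beta$ holds for every fixed $\beta>0$. This is true however $k$ depends on $N$.

**Full rank.** Suppose that $z$ is non-increasing, and that the numbers $\ln a_i$ and $y_i/N$ are uniformly bounded, with empirical measures converging to $\mu$ and $\nu$ respectively. The theorem of Guionnet and Zeitouni [6] states that $N^{-2}\ln\mathcal I^{(2)}_{\ln a}(y)$ converges to a limit $I(\mu,\nu)$. If $\beta=\beta_N$ satisfies $\beta N/\ln N\to\infty$, then (24) gives

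$$
\lim_{N\to\infty}\frac2{\beta N^2}\ln\mathcal J^{(\beta)}_a\Big(\frac\beta2z\Big)=I(\mu,\nu)-I\big(\mu,\mathrm{Unif}[0,1]\big).
$$

For non-increasing indices, this is the limit asked for at the end of [1].

## Conclusion

For a non-increasing index, the zero-temperature saddle point determines the multiplicative spherical integral within a factor $n(z)$, for every dimension, every positive spectrum and every $\beta>0$. The integrated logarithm of the $S$-transform is the rank-one value of this saddle point. For the HCIZ integral, the dependence on $\beta$ is bounded optimally in both directions.

We have not proved that $\mathcal J_a^{(\beta)}(\beta z/2)^{2/\beta}$ is itself non-decreasing in $\beta$ for every non-increasing $z$. Theorem 2 is the additive limit of that statement, and Theorem 3 is its first-order term at $z=0$. We leave the general case open.
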